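# Two parameters per event: the optimal cost of episodic memory for low-degree fine-tuning with a random readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that stores each episode in its own adapter is limited by the number of trainable parameters spent on each event. Low-rank adaptation (LoRA) needs only a bounded number, but could another form of fine-tuning do better? We answer this question for a frozen Gaussian readout with winner-take-all retrieval. We consider every fine-tuning scheme that is chosen independently of the readout and whose output is a polynomial of polylogarithmic degree in its parameters. We prove that storing $P$ distinct tokens then requires $(2-o(1))P$ parameters, whatever the architecture, width, contexts, and numerical precision. The bound holds without pretrained biases, and also with biases that leave the targets unresolved within classes of $\exp[(\log\log P)^4]$ tokens. The constant 2 is exact. Given a sufficiently wide feature layer, rank-two LoRA attains it when there are no distractors, and a reparametrized rank-two adapter approaches it for any vocabulary proportional to $P$. For Gaussian contexts, polynomial widths, and no biases, we further show that a weight matrix storing the episode with $D=O(P)$ parameters must be nearly of rank at most $D/P+o(1)$. In this setting, efficient storage forces low rank.

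## I. INTRODUCTION

Episodic memory adds new sequences of events to a network that already represents the events themselves. In complementary learning systems, a fast learner records each episode while a slow learner holds general knowledge [1]. A large language model with a separate low-rank adapter [2] for each episode is a concrete system of this kind. Its lifetime capacity depends on how many trainable parameters an event costs.

Stepanyants, Pan, Lee, and Sompolinsky [3] studied this cost for an adapter that feeds a frozen Gaussian readout. Using geometric arguments and replica theory, they found that the targets arrange themselves on a low-dimensional sphere, and that a rank-$R$ adapter stores up to $1/R$ associations per parameter. Their theory describes how LoRA stores an episode. It does not say whether LoRA is special. Sparse updates, Kronecker and tensor factorizations, random subspaces, and hypernetworks are all alternatives.

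For binary outputs, the perceptron supplies a benchmark of two patterns per weight [4,5]. For large vocabularies, sharp thresholds are known for particular architectures. A full $N\times N$ matrix with Gaussian keys and values needs $(2+o(1))\log P$ parameters per association [6], and Ref. [7] treats ranks proportional to $N$. General lower bounds come from counting bits [8] or sign patterns [9,10], or concern the harder task of fitting entire next-token distributions [11]. Bit counting does not apply to real parameters. Sign counting applied to our problem gives only half a parameter per event, and says nothing about the form of an efficient solution.

We ask three questions. What is the least cost of an event over all fine-tuning schemes of low algebraic degree? Does LoRA reach it? Must an efficient scheme resemble LoRA?

We show that, for schemes chosen independently of the Gaussian readout, each event that the pretrained network leaves sufficiently ambiguous costs two parameters. Informally, one parameter brings the target to the boundary of a convex body, and the other assigns it the correct place on that boundary. Rank-two adapters reach this limit when the vocabulary is proportional to the episode and the feature layer is wide enough. For Gaussian contexts and no biases, any such parametrization of a weight matrix that stores at bounded cost does so by producing a nearly low-rank matrix. All results are proved in the appendices, without replicas.

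## II. THE MODEL

The vocabulary has $M$ tokens. Their readout vectors $a_1,\dots,a_M\in\mathbb R^N$ are the rows of a matrix $A$ with i.i.d. standard Gaussian entries. An episode has $P$ distinct targets, chosen independently of $A$, and we label the tokens so that the target at position $\mu$ is token $\mu$. The logits are

$$y_{\mu n}=b_{\mu n}+a_n\cdot f_\mu(\theta),\tag{1}$$

where $b$ holds the pretrained biases and $\theta\in\mathbb R^D$ the trainable parameters.

A *scheme* of degree $d\ge1$ is a collection of polynomial maps $f_\mu:\mathbb R^D\to\mathbb R^N$ of degree at most $d$, chosen independently of $A$. It may depend arbitrarily on the contexts $\xi_\mu\in\mathbb R^{N_0}$, and its frozen coefficients are not counted. It *stores* the episode if some $\theta$, which may depend on $A$, satisfies

$$y_{\mu\mu}>y_{\mu n}\qquad\text{for all }\mu\le P,\ n\ne\mu.\tag{2}$$

LoRA is the degree-two scheme $f_\mu=UV^\top\xi_\mu$. Other examples are full fine-tuning of a matrix, fixed sparse masks, products of structured matrices, and adapters in several layers of a polynomial network of bounded depth. Layers that precede all trainable parameters are unrestricted.

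Some assumption on $b$ is needed, since a correctly predicted event costs nothing. We say that the biases have *ambiguity* $K$ if the positions can be partitioned, independently of $A$, into classes of size at least $K$ such that $b_{\mu\nu}\ge b_{\mu\mu}$ whenever $\mu,\nu$ are in the same class. Thus the pretrained network may identify the class of each target, but does not prefer the target within it. The biases are otherwise arbitrary and may depend on $A$. Storage then implies

$$a_\mu\cdot f_\mu>a_\nu\cdot f_\mu\qquad\text{for distinct }\mu,\nu\text{ in the same class.}\tag{3}$$

The case $b=0$ has $K=P$. It includes any pretrained output independent of $A$, which can be placed in the constant term of $f_\mu$.

We write $\ell=d\log P$ and assume

$$\log K\ge(\log\ell)^3.\tag{4}$$

For $d=(\log P)^{O(1)}$ and large $P$, it suffices that $K\ge\exp[(\log\log P)^4]$. The pretrained network may therefore supply all but a vanishing fraction of the $\log P$ nats that identify each target.

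## III. THE MINIMAL COST OF AN EVENT

**Theorem 1.** *Fix $\varepsilon,B>0$. For all sufficiently large $P$, if the biases have ambiguity $K$ and Eq. (4) holds, then any scheme with*

$$D\le(2-\varepsilon)P$$

*stores the episode with probability at most $\ell^{-BP}$. This is uniform in $N$, $M$, and the scheme.*

No margin, norm bound, or precision limit is imposed. The probability is small enough that the conclusion also holds if the scheme is selected from $e^{O(P)}$ candidates after seeing $A$. If only part of an episode consists of distinct, ambiguous targets, the theorem applies to that part.

For comparison, take $b=0$ and $M=P$. Retrieval is decided by at most $P^3$ polynomial inequalities. When $D$ is proportional to $P$ and the degree is small, these have at most $P^{(2+o(1))D}$ sign patterns [12]. There are $P!$ orders of the targets, so counting gives $D\ge(1/2-o(1))P$. The true threshold depends on the geometry of the solutions.

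*The two constraints.* Put $\phi_\nu=a_\nu\cdot f_\nu$. By Eq. (3), all targets of a class lie in the convex body

$$\{a:\ a\cdot f_\nu\le\phi_\nu\text{ for all }\nu\text{ in the class}\},$$

and target $\mu$ lies on face $\mu$. View this body at resolution $1/L$. A Gaussian vector is that close to the boundary with probability at most about $1/L$. If the boundary is divided into $L$ regions, being in the right region costs another factor $1/L$. A scheme has about $L^D$ distinguishable states at this resolution, which suggests the condition $L^DL^{-2P}\gtrsim1$.

The proof must overcome two difficulties. First, the $P$ offsets $\phi_\nu$ depend on $A$, and describing all of them would cost another parameter per event. We show that a vanishing fraction of the faces suffices. Second, the outputs $f_\mu$ may be clustered on arbitrarily many scales. We organize them in a tree, and count the assignments to its leaves jointly with the orientations of the faces.

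## IV. RANK-TWO ADAPTERS ATTAIN THE LIMIT

**Theorem 2.** *Let the contexts be nonzero, pairwise nonparallel, and independent of $A$. Let the biases be arbitrary.*

*(a) If $M=P\le N$, rank-two LoRA with frozen $V$ and $2P$ trainable entries of $U$ stores the episode almost surely.*

*(b) There is an absolute constant $C_0$ with the following property. Fix $\lambda\ge1$ and $\varepsilon>0$, and let $M\le\lambda P$ and $N\ge C_0P\log(e\lambda)$. Then a rank-two scheme $f_\mu=U(\theta)V^\top\xi_\mu$, with $D\le(2+\varepsilon)P$ and degree $(\log P)^{O(1)}$, stores the episode with probability tending to one.*

Part (a) is the solution with fixed latent directions in Ref. [3]: each target is placed on a circle, in the direction of its latent vector. Part (b) shows that distractors need not add to the leading cost. They must only be kept inside the circle, so the weights that control them can be coarse, and one parameter can select many coarse weights.

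Under the hypotheses of both theorems, the optimal efficiency among schemes of polylogarithmic degree is therefore

$$\sup\frac PD\longrightarrow\frac12.\tag{5}$$

This is the value at $R=2$ of the bound $1/R$ obtained for LoRA in Ref. [3].

## V. EFFICIENT STORAGE IS LOW RANK

We next consider schemes of the form $f_\mu=W(\theta)\xi_\mu$. The matrices $W(\theta)$ may have any rank.

**Theorem 3.** *Fix an integer $k\ge1$ and $\varepsilon,B>0$. Let $b=0$ and $N,N_0\le P^B$, and let the contexts be i.i.d. standard Gaussian, independent of $A$. Let $W(\theta)$ be a polynomial matrix chosen independently of $A$ and the contexts, whose degree satisfies Eq. (4) with $K=P$. Suppose $D\le(k+1-\varepsilon)P$. There is a constant $c>0$ such that, with probability tending to one:*

*(a) every $W(\theta)$ that stores the episode is within Frobenius distance $P^{-c}\|W(\theta)\|_F$ of a matrix of rank at most $k$;*

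*(b) if $N+N_0\le(1-\varepsilon)P$, no $W(\theta)$ stores the episode.*

Each significant singular direction thus costs one parameter per event. A scheme whose normalized matrices stay away from bounded rank cannot store at bounded cost. Part (b) shows that, for Gaussian contexts, LoRA of fixed rank $R$ with both factors trained has efficiency at most $1/R+o(1)$. The assumption $N_0\ge P$ used in Ref. [3] is not needed for this conclusion.

## VI. DISCUSSION

Within the class studied here, no change of architecture improves on the leading cost of a rank-two adapter. The low-dimensional geometry found in Ref. [3] also has a general counterpart. In any scheme of bounded cost satisfying Eq. (4), most output directions in a class are covered by $(\ell/\rho)^{O(1)}$ balls of radius $2\rho$ (Lemma 2).

The restrictions matter. Some bound on the degree is necessary, because a polynomial curve of unrestricted degree can pass through any finite set of outputs. Likewise, deep ReLU networks can memorize with sublinear numbers of parameters [13]. Our theorem does not cover adapters followed by general ReLU or softmax layers.

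Independence from the readout is also necessary. If $M=P\le N$ and $b=0$, a frozen $U$ computed from $A$ can place the vocabulary on a circle, after which one angle per event suffices. In this example, half of the cost pays for arranging the vocabulary and could be shared across episodes.

Finally, our results are asymptotic and concern exact retrieval. They do not determine the optimal cost at a fixed margin, at bounded ambiguity, or for vocabularies that grow faster than the episode.

## APPENDIX A: NETS AND TEMPLATES

Throughout, $P$ is large and $\varepsilon<1/2$. Constants $C$ depend only on quantities held fixed in the statement at hand, and $\gamma$ is standard Gaussian measure. We condition on the scheme and the classes. By Eq. (4), $\ell=P^{o(1)}$. Adding dummy parameters, we assume $P\le D\le CP$. Projecting the readout onto the span of the at most $P(D+1)^d$ coefficient vectors, we may assume $\log N\le C\ell$.

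We use Warren's bound in the following form [12,14]: $q\ge n$ real polynomials of degree at most $d$ in $n$ variables have at most $(8edq/n)^n$ sign patterns in $\{-,0,+\}^q$.

A map $u$ from $\Theta\subset\mathbb R^n$ into a Euclidean unit ball is *tame* if, for each fixed $(g,g_0)$, the truth of $g\cdot u(\theta)>g_0$ is determined by the signs of $O(1)$ polynomials of degree $O(d)$. The maps below are built from boundedly many polynomial vectors and scalar variables by arithmetic, inner products, norms, and maxima. They are tame by the Tarski–Seidenberg theorem, applied with the inner products and scalars as variables.

A *template* consists of a set $S$ of positions and sets $E_\mu\subset\mathbb R^N$ for $\mu\in S$. It is *met* if $a_\mu\in E_\mu$ for all $\mu\in S$. Consider $Z$ deterministic templates, each with $|S|\ge s$ and $\sum_\mu\gamma(E_\mu)\le Pp\le s$. Independence and the AM–GM inequality give

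$$\Pr(\text{some template is met})\le Z\,(Pp/s)^s.\tag{A1}$$

Primes denote evaluation at a net point $\theta'$.

**Lemma 1.** *Let $u_1,\dots,u_m$ be tame on $\Theta\subset\mathbb R^n$, with $P\le n\le CP$ and $m\le P^2$. Let $e^{-C\ell}\le\delta\le1$, and let $\mathcal Q$ be a set of at most $\ell P/\delta$ polynomials of degree $O(d)$.*

*(a) There is a net in $\Theta$ of size at most $(\ell^3/\delta)^n$ such that each $\theta\in\Theta$ has a net point with the same signs on $\mathcal Q$ and $m^{-1}\sum_i|u_i-u_i'|\le\delta$.*

*(b) Suppose the maps take values in $\mathbb R^N$. There is a deterministic net in $\Theta$ of size at most $(\ell^8/\delta)^n$ for which the following holds with probability at least $1-e^{-\ell P}$. Each $\theta\in\Theta$ has a net point with the same signs on $\mathcal Q$ such that*

$$|u_i-u_i'|\le\delta,\qquad|a_\mu\cdot(u_i-u_i')|\le\delta,\qquad|a_\mu\cdot u_i|\le2\ell^2\tag{A2}$$

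*for every "accurate" index $i$ and every "regular" target $\mu$. All but $m/\ell^2$ indices are accurate, and all but $P/\ell$ targets are regular.*

The important feature is that fixing the signs of $\mathcal Q$ does not increase the power of $1/\delta$.

*Proof.* (a) We use Dudley's packing argument [15]. Suppose there are $Z=\lfloor(\ell^3/\delta)^n\rfloor+1$ points such that any two differ in signs or have mean distance greater than $\delta$.

Draw a uniform index $i$ and a standard Gaussian $(g,g_0)$, and test whether $g\cdot u_i>g_0$. For $u,u'$ in the unit ball, the angle between $(u,-1)$ and $(u',-1)$ is at least $|u-u'|/2$. The test therefore separates a distant pair with probability at least $\delta/(2\pi)$. Since $\log Z=O(P\ell)$, some collection of $\lceil P\ell^2/\delta\rceil$ tests separates all distant pairs.

Warren's bound, applied to these tests and $\mathcal Q$, gives $Z\le(Cd\ell^2/\delta)^n$. This is a contradiction because $Cd<\ell$. A maximal separated family is the required net.

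(b) Choose $\theta'$ from the net in (a) at accuracy $\delta/(4\ell^4)$. Call $i$ accurate if $|u_i-u_i'|\le\delta/(4\ell^2)$. Markov's inequality bounds the number of other indices. Choose also $\theta''$ from a net at accuracy $\delta/(4\ell^2P^3\sqrt N)$. There are $e^{O(P\ell)}$ pairs $(\theta',\theta'')$.

For a fixed pair, call $\mu$ irregular if $|a_\mu\cdot x|>\ell^2|x|$ for some $x$ among the vectors $u_i''$ and $u_i''-u_i'$. More than $P/\ell$ targets are irregular with probability at most

$$2^P\big(4P^2e^{-\ell^4/2}\big)^{P/\ell}\le e^{-P\ell^3/3}.$$

Also $\max_\mu|a_\mu|\le P\sqrt N$, except with probability $Pe^{-(P-1)^2/2}$. A union bound over pairs and the triangle inequality give Eq. (A2). ∎

## APPENDIX B: GEOMETRY OF THE OUTPUTS

### 1. Stored outputs are clustered

Write $\hat f_\mu=f_\mu/|f_\mu|$. By Eq. (3), these directions are defined and distinct within each class whenever $\theta$ stores the episode.

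**Lemma 2.** *Fix $\eta,B>0$, and let $D\le CP$ and $1/P\le\rho\le1$. There is a constant $C_1$, independent of $\rho$, such that the following holds with probability at least $1-\ell^{-2BP}$. For every storing $\theta$, one can choose at most $J=(\ell/\rho)^{C_1}$ positions in each class as centers, so that all but $\eta P$ directions $\hat f_\mu$ are within $2\rho$ of the direction of a center in their class.*

*Proof.* Call a position in class $\mathcal C$ *isolated* if fewer than $|\mathcal C|/J$ directions of its class lie within $\rho$ of its own. A maximal set of nonisolated directions at pairwise distances greater than $2\rho$ has at most $J$ members per class. It therefore suffices to bound the number of isolated positions by $\eta P$.

Suppose there are more. Apply Lemma 1(b) to the $\hat f_\mu$ with $\delta=\rho^2/100$. Let $S$ consist of the isolated positions that are accurate and regular, so $|S|\ge\eta P/2$. For $\nu\in S$, round $a_\nu\cdot\hat f_\nu$ to a multiple $\bar\phi_\nu$ of $\delta$, and set $s_\nu'(a)=a\cdot\hat f_\nu'-\bar\phi_\nu$. By Eqs. (3) and (A2), for $\mu\in S\cap\mathcal C$ the vector $a_\mu$ belongs to

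$$E_\mu=\Big\{a:\ s_\mu'(a)\ge\max_{\nu\in S\cap\mathcal C}s_\nu'(a)-4\delta\Big\}.$$

There are $(\ell/\rho)^{CP}$ such templates, with $C$ independent of $J$. By isolation, we need only consider those in which each $\hat f_\nu'$, $\nu\in S\cap\mathcal C$, has at most $|\mathcal C|/J$ directions of $S\cap\mathcal C$ within $\rho/3$.

Let $p_\mu$ be the probability that the maximizer of $s_\nu'(a)$ over $S\cap\mathcal C$ has direction within $\rho/3$ of $\hat f_\mu'$, with ties broken by index. Then $\sum_\mu p_\mu\le P/J$.

Translating $a$ by $\hat f_\mu'$ increases $s_\mu'-s_\nu'$ by $|\hat f_\mu'-\hat f_\nu'|^2/2$. This exceeds $4\delta$ if the two directions are at least $\rho/3$ apart. Hence $\gamma(E_\mu+\hat f_\mu')\le p_\mu$. The Gaussian likelihood ratio of a unit translation has second moment $e$, so Cauchy–Schwarz gives $\gamma(E_\mu)\le\sqrt{ep_\mu}$. Therefore

$$\sum_\mu\gamma(E_\mu)\le P\sqrt{e/J}.$$

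Equation (A1) proves the lemma when $C_1$ is large enough. ∎

### 2. Splitting with a gap

The next construction cuts by a sphere or a random hyperplane, as in random projection trees [16].

**Lemma 3.** *Let $S$ consist of $n$ distinct points, $5\le n\le P$, and let $g$ be standard Gaussian. With probability at least $1/2$ there are $z\in S$, $r>0$, $t\in\mathbb R$, and disjoint subsets $S^0,S^1\subset S$ with the following properties. Each subset has at least $n/20$ points, and together they omit at most $n/\ell$. The region*

$$\{x:\ |x-z|\le r,\ g\cdot x\le t\}\tag{B1}$$

*contains $S^0$ and is disjoint from $S^1$. Moreover,*

$$|x^1-x^0|\ge\ell^{-3}\max(r,|x^1-z|)\qquad(x^0\in S^0,\ x^1\in S^1).\tag{B2}$$

*Proof.* Let $r_0>0$ be the least radius of a closed ball, centered at some $z\in S$, that contains at least $n/4$ points. Divide $(r_0,2r_0]$ into $\lceil2\ell\rceil$ equal intervals. One of the corresponding shells about $z$ contains at most $n/(2\ell)$ points. Discard them, let $r$ be the inner radius of this shell, and let $I$ be the set of points within $r$ of $z$. Equation (B2) holds between $I$ and the points beyond the shell.

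If $|I|\le3n/4$, take $S^0=I$, let $S^1$ be the points beyond the shell, and take $t$ large.

Otherwise, minimality of $r_0$ implies that at least $2/3$ of the ordered pairs in $I$ are at distance at least $r_0$. For each such pair, the projections on $g$ differ by at most $r_0/100$ with probability at most $0.008$. With probability at least $0.9$, therefore, at least $0.6$ of all pairs have projections differing by more than $r_0/100$. With probability $1-o(1)$, we also have $|g\cdot(x-x')|\le\ell|x-x'|$ for all pairs.

Consider the interval between the $\lceil|I|/10\rceil$th smallest and largest projections of $I$. It contains at least $0.8$ of the points, hence at least $0.64$ of the pairs, so its length exceeds $r_0/100$. Divide it into $\lceil2\ell\rceil$ equal open intervals, and discard the points of $I$ projecting into the least populated one. Let $t$ be its left endpoint. Take $S^0=\{x\in I:g\cdot x\le t\}$, and let $S^1$ be all other remaining points. Both sets have at least $|I|/10$ points, and the gap in projections gives Eq. (B2). ∎

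### 3. Near ties across a gap are rare

The following estimate is related to Nazarov's bound on Gaussian perimeters [17] and to anticoncentration for differences of Gaussian maxima [18]. We need a version that allows arbitrarily large slopes on one side.

**Lemma 4.** *Let $\sigma_j(a)=a\cdot x_j+\beta_j$ be at most $P$ affine functions, indexed by disjoint nonempty sets $S^0,S^1$. Put $\rho_\nu=\max(1,|x_\nu|)$. Suppose $|x_i|\le1$ and $|x_\nu-x_i|\ge\zeta\rho_\nu$ for $i\in S^0$ and $\nu\in S^1$, where $0<\zeta\le1/3$. Then*

$$G(a)=\max_{\nu\in S^1}\min_{i\in S^0}\frac{\sigma_\nu(a)-\sigma_i(a)}{\rho_\nu}$$

*satisfies $\gamma(|G|\le\tau)\le6\tau\sqrt{\log P}/\zeta^2$ for all $\tau>0$.*

*Proof.* Removing dominated functions, we may assume the slopes are distinct. The function $G$ is piecewise affine, with $|\nabla G|\ge\zeta$ on every piece.

Fix a level $t$. Partition space into polyhedral cells $C_j$ according to which of the functions $\sigma_i$ ($i\in S^0$) and $\sigma_\nu-t\rho_\nu$ ($\nu\in S^1$) is largest. For almost every $t$, the set $\{G=t\}$ agrees, up to zero surface measure, with the union of the facets between cells of opposite sides. Let $\omega_{jj'}$ be the integral of the Gaussian density over the common facet of $C_j$ and $C_{j'}$.

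Let $v_j$ be the projection of $x_j$ onto the ball of radius 2. The divergence theorem gives

$$\sum_{\{j,j'\}}\omega_{jj'}\frac{(v_j-v_{j'})\cdot(x_j-x_{j'})}{|x_j-x_{j'}|}=\sum_j\int_{C_j}a\cdot v_j\,d\gamma\le\mathbb E\max_ja\cdot v_j\le2\sqrt{2\log P}.$$

Projection onto a convex set is monotone, so every term on the left is nonnegative.

For $i\in S^0$ and $\nu\in S^1$, the coefficient of $\omega_{\nu i}$ is at least $\zeta$. This is immediate if $|x_\nu|\le2$. If $|x_\nu|=h>2$, the numerator is at least $(2-|x_i|)(h-|x_i|)\ge h-1$ and the denominator is at most $h+1$, so the coefficient is at least $1/3$.

Almost every level set thus has Gaussian surface measure at most $2\sqrt{2\log P}/\zeta$. The coarea formula, integrated over $|t|\le\tau$, proves the claim. ∎

## APPENDIX C: PROOF OF THEOREM 1

We may take $D=\lfloor(2-\varepsilon)P\rfloor$. Set

$$\eta=\varepsilon/12,\qquad L=\exp[(\log\ell)^{4/3}],\qquad\delta=1/L,\qquad\tau=\ell^3\delta.$$

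Then $\ell=L^{o(1)}$ and $\log^2L=o(\ell)$. By Eq. (4), also $\log^2L=o(\log K)$.

### 1. Groups and trees

Assume the event of Lemma 2 with $\rho=1/2$, and let $\theta$ store the episode. Assign the covered positions to their centers, forming at most $\ell^C$ *groups* per class. Discard groups with fewer than $\sqrt K$ positions. This loses $o(P)$ positions and leaves at most $P/\sqrt K$ groups.

In a group $\Gamma$ with center direction $w$, define

$$F_\nu=\frac{f_\nu}{w\cdot f_\nu},\qquad\phi_\nu=a_\nu\cdot F_\nu,\qquad s_\nu(a)=a\cdot F_\nu-\phi_\nu.$$

Since $w\cdot\hat f_\nu\ge1/2$, we have $|F_\nu|\le2$ and $w\cdot F_\nu=1$. Equation (3) gives

$$s_\nu(a_\mu)\le0=s_\mu(a_\mu)\qquad(\mu,\nu\in\Gamma).\tag{C1}$$

Split the points $F_\nu$ recursively by Lemma 3, stopping at sets of size at most $|\Gamma|/L$. The tree has depth $O(\log L)$. Each leaf has at least $|\Gamma|/(20L)$ points, so there are at most $20L$ leaves. In all, $O(P\log L/\ell)=o(P)$ further positions are discarded. We call the sides $S^0$ and $S^1$ of a node *inner* and *outer*.

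For the vectors $g$, draw $\lceil\ell^2\rceil$ auxiliary Gaussian vectors for each depth, independently of $A$. Each node uses one for which Lemma 3 succeeds. Given $A$ and $\theta$, all nodes succeed with probability at least $1-P2^{-\ell^2}\ge1/2$. At the cost of a factor two, it therefore suffices to fix the auxiliary vectors and bound the probability that some storing $\theta$ admits these groups and trees.

The *skeleton* consists of the groups, their center positions, the shapes of the trees, and the indices of $z$ and $g$ at every node. It does not include the assignment of positions to leaves. There are $O(LP/\sqrt K)=o(P/\log P)$ nodes, so there are at most $\ell^{CP}$ skeletons. We append the numbers $r_v,t_v$ of all internal nodes $v$ to $\theta$. The extended parameter has dimension $D+o(P)$.

For a position $\nu$ below an internal node $v$, put

$$\rho_{v\nu}=\max(r_v,|F_\nu-z_v|),\qquad u_{v\nu}=\frac{F_\nu-z_v}{\rho_{v\nu}},\qquad\kappa_{v\nu}=\frac{r_v}{\rho_{v\nu}}.$$

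The *descriptors* of $\nu$ are $F_\nu/2$ and the vectors $u_{v\nu}$ and $\kappa_{v\nu}e_1$ for the nodes above it, where $e_1$ is a fixed unit vector. There are $O(\log L)$ of them. They are tame once the skeleton and the leaf of $\nu$ are specified.

When we apply Lemma 1 to the descriptors of a set of positions, $\Theta$ is the set of extended parameters satisfying the following conditions:

- All radii are positive, and $w\cdot\hat f_\nu\ge1/2$ for these positions and for the node centers.
- At every node, these positions satisfy Eq. (B2), and the inner ones lie in the ball of Eq. (B1).

These conditions do not involve $A$.

### 2. Approximate comparisons

For each skeleton and each assignment of positions to leaves, apply Lemma 1(b) to all descriptors. The total failure probability is at most $\exp(CP\log L-\ell P)$. Let $\mathcal G$ consist of the positions that reach a leaf, have a regular target, and have only accurate descriptors. Then $|\mathcal G|\ge(1-\eta-o(1))P$.

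At a node $v$ with an inner member $i_v\in\mathcal G$, define $c_{v\nu}=(\phi_\nu-\phi_{i_v})/\rho_{v\nu}$ for the $\nu\in\mathcal G$ below $v$. Nodes without such a member will require no comparisons. Equation (C1) gives

$$a_{i_v}\cdot(F_\nu-F_{i_v})\le\phi_\nu-\phi_{i_v}\le a_\nu\cdot(F_\nu-F_{i_v}).$$

Since $(F_\nu-F_{i_v})/\rho_{v\nu}=u_{v\nu}-\kappa_{v\nu}u_{vi_v}$, Eq. (A2) shows that $|c_{v\nu}|\le4\ell^2$. Also $|\phi_\nu|\le4\ell^2$. Round all these offsets to multiples $\bar c_{v\nu},\bar\phi_\nu$ of $\delta$.

For outer $\nu$ and inner $i$ in $\mathcal G$, define

$$T_{v\nu i}(a)=\frac{s_\nu(a)-s_i(a)}{\rho_{v\nu}}=(a\cdot u_{v\nu}-c_{v\nu})-\kappa_{v\nu}(a\cdot u_{vi}-c_{vi}).\tag{C2}$$

Define $T'_{v\nu i}$ by the last expression, using the descriptors at the net point and the rounded offsets. Likewise set $s_\nu'(a)=a\cdot F_\nu'-\bar\phi_\nu$. For regular targets and accurate descriptors, Eq. (A2) gives

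$$|s_\nu'(a_\mu)-s_\nu(a_\mu)|\le\tau,\qquad|T'_{v\nu i}(a_\mu)-T_{v\nu i}(a_\mu)|\le\tau.\tag{C3}$$

### 3. A small set of landmarks suffices

For a vector $a$, form one list for each group and two for each internal node:

$$\{\nu\in\Gamma:s_\nu'(a)\ge-\tau\},$$

$$\{i\text{ inner}:T'_{v\nu i}(a)\le\tau\text{ for all outer }\nu\},\qquad\{\nu\text{ outer}:T'_{v\nu i}(a)\ge-\tau\text{ for all inner }i\}.$$

All indices range over $\mathcal G$. The *lists of $\mu$* are the list of its group and the list on its side of each node above it, evaluated at $a=a_\mu$. By Eqs. (C1) and (C3), every $\mu\in\mathcal G$ belongs to all its lists. All members of these lists satisfy the corresponding unprimed inequalities with tolerance $2\tau$.

We claim that, for all but $\eta P$ positions of $\mathcal G$, every such list has more than $L^2$ members. Let $E_\mu$ be the set of $a$ for which $\mu$ belongs to some list with at most $L^2$ members. There are $O(LP/\sqrt K)$ lists, so

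$$\sum_\mu\gamma(E_\mu)\le CL^3P/\sqrt K\le PK^{-1/3}.$$

These sets are determined by the skeleton, leaves, net point, $\mathcal G$, and rounded offsets. There are at most $\exp(CP\log^2L)$ choices, including the choice of $S$. By Eq. (A1), the claim fails with probability at most

$$\exp(CP\log^2L)\,(K^{-1/3}/\eta)^{\eta P}\le K^{-\eta P/4}.$$

Let $\mathcal G_1$ be the set of positions whose lists are all long. Select each member of $\mathcal G$ independently with probability $1/L$. A given long list is missed with probability at most $e^{-L}=P^{-\omega(1)}$. Hence there is a set $\Lambda\subset\mathcal G$ of at most $2P/L$ *landmarks* that meets every list of every $\mu\in\mathcal G_1$. Choose one landmark in each of these lists, and call it a *proxy* of $\mu$. Remove unused landmarks from $\Lambda$.

### 4. The final count

We now build a smaller family of templates. Specify the skeleton, the set $\Lambda$, and, for each landmark, its leaf, its rounded offsets, and the number of times it serves as a proxy. The landmark data have at most

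$$\exp\big[C(P/L)(\log P+\log^2L)\big]=e^{o(P)}$$

values.

For each specification, apply Lemma 1(b) afresh to the descriptors of the landmarks, repeated once for each use as a proxy. Thus $m=O(P\log^2L)$. Let $\mathcal Q$ contain the polynomials that decide, for every position and every internal node of its group, whether $F_\mu$ lies in the region (B1). There are $O(PL)$ of these polynomials, as the lemma permits. Their signs at the net point determine the leaves of all retained positions, so these leaves need not be specified separately. The total failure probability is at most $\ell^{CP}e^{-\ell P}$.

From now on, primes refer to the new net point. Let $\Lambda'$ consist of the landmarks with only accurate descriptors. Let $S$ consist of the positions of $\mathcal G_1$ that are regular for this net point and whose proxies all lie in $\Lambda'$. Because of the repetitions, at most $m/\ell^2=o(P)$ positions lose a proxy. Hence $|S|\ge(1-3\eta)P$, and Eq. (C3) holds for $\mu\in S$ and indices in $\Lambda'$.

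With indices restricted to $\Lambda'$, define

$$H_\Gamma(a)=\max_{\nu\in\Gamma}s_\nu'(a),\qquad G_v(a)=\max_{\nu\text{ outer}}\ \min_{i\text{ inner}}T'_{v\nu i}(a),$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. For $\mu\in S$, the proxies and Eqs. (C1) and (C3) show that $a=a_\mu$ satisfies

$$|H_\Gamma(a)|\le3\tau,\qquad\begin{cases}G_v(a)\le3\tau&\text{if }\mu\text{ is inner at }v,\\G_v(a)\ge-3\tau&\text{if }\mu\text{ is outer at }v.\end{cases}\tag{C4}$$

Let $E_\mu$ now be the set defined by Eq. (C4). It depends on $\mu$ only through its leaf. Including the choices of $\Lambda'$ and $S$, the number of templates is at most

$$\ell^{CP}(\ell^8L)^{D+o(P)}=L^{D+o(P)}.\tag{C5}$$

We need only consider templates in which each leaf of $\Gamma$ contains at most $|\Gamma|/L$ positions of $S$.

Fix such a template and a group, and write $a=(a\cdot w')w'+a^\perp$. Since $w'\cdot F_\nu'=1$, the function $H_\Gamma$ is $a\cdot w'$ plus a function of $a^\perp$. Every $G_v$ depends on $a^\perp$ alone. Conditionally on $a^\perp$, the first condition in Eq. (C4) therefore has probability at most $6\tau$.

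The remaining conditions allow both children of $v$ only if $|G_v|\le3\tau$. The number of leaves that they allow is thus at most $1+\#\{v:|G_v|\le3\tau\}$.

If either side of $v$ has no landmark in $\Lambda'$, then $G_v$ is infinite. Otherwise, apply Lemma 4 with

$$x_j=(F_j'-z_v')/r_v',\qquad\sigma_j(a)=(a\cdot u_{vj}'-\bar c_{vj})/\kappa_{vj}',\qquad\zeta=\ell^{-3}.$$

Its hypotheses hold because the net point lies in $\Theta$. It gives $\gamma(|G_v|\le3\tau)\le\ell^C/L$. The sum of the Gaussian measures over the leaves of a group is therefore at most

$$6\tau\,(1+20L\cdot\ell^C/L)\le\ell^{C'}/L.$$

Multiplying by the leaf sizes and summing over groups yields

$$\sum_{\mu\in S}\gamma(E_\mu)\le P\,\ell^{C'}/L^2.\tag{C6}$$

By Eqs. (A1), (C5), and (C6), some template is met with probability at most

$$L^{D-2(1-3\eta)P+o(P)}=L^{-(\varepsilon/2-o(1))P}.$$

Apart from the term $\ell^{-2BP}$ from Lemma 2, every failure probability above is $\ell^{-\omega(P)}$. This proves Theorem 1. ∎

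## APPENDIX D: PROOF OF THEOREM 2

Fix a generic $V\in\mathbb R^{N_0\times2}$. The vectors $x_\mu=V^\top\xi_\mu$ are nonzero and have distinct directions $\hat x_\mu$. It suffices to find $U$ with

$$U^\top a_\mu=\hat x_\mu\quad(\mu\le P),\qquad|U^\top a_n|<1\quad(n>P).\tag{D1}$$

Each target then wins strictly without biases, and a sufficiently large multiple of $U$ overcomes any given biases.

For (a), the first $P$ columns of $A$ form an almost surely invertible matrix. Equation (D1) can therefore be solved using $P$ rows of $U$.

For (b), keep $N_1=\lfloor C_0P\log(e\lambda)\rfloor\ge2P$ features and rescale the entries of $A$ to variance $1/N_1$. For large $C_0$, the Gaussian restricted isometry bound [19] holds with probability tending to one: the Gram matrix of any set of at most $3P$ rows is within $1/5$ of the identity in operator norm.

We first solve Eq. (D1) by the iteration of Candès and Tao [19]. Prescribe values $r$ on at most $2P$ rows. The minimum-norm interpolant has norm at most $\sqrt{5/4}\,|r|$, and its values on any $P$ other rows have norm at most $|r|/4$. Apart from the $P$ largest in absolute value, its other values are thus at most $|r|/(4\sqrt P)$ in absolute value.

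Start with one coordinate of the $\hat x_\mu$ on the target rows. At each later step, prescribe zero on the targets and cancel the $P$ largest unprescribed values of the preceding interpolant. The sum of the interpolants has the required target values, has norm at most $2\sqrt P$, and has absolute value at most $1/3$ on every distractor.

For each of the two coordinates, take the vector of least norm with these target values and distractor bounds. Call the resulting matrix $U^*$. Each column is unique and equivariant under rotations of feature space, so its direction is uniformly distributed. With probability tending to one, all entries of $U^*$ are therefore at most $\log P$ in absolute value.

Round these entries independently and without bias to a grid of spacing $1/\log P$, obtaining $Q$. Let $A_T$ consist of the target rows, and let $A_1$ consist of its first $\lceil(1+\varepsilon/4)P\rceil$ columns. With probability tending to one, the least singular value of $A_1$ is bounded below by a positive constant [20]. Put

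$$Z=A_1^+A_T(U^*-Q),$$

extended by zero to the other features. Then $A_T(Q+Z)=A_TU^*$.

Each coordinate of $(Q+Z-U^*)^\top a_n$ is a linear form in the rounding errors, with a coefficient vector of bounded norm. By Hoeffding's inequality, it exceeds $1/10$ in absolute value with probability at most $2e^{-c\log^2P}$. Some rounding therefore makes $Q+Z$ satisfy Eq. (D1).

Finally, divide the $2N_1$ entries of $Q$ into at most $\varepsilon P/4$ blocks of bounded size. Each block has $(\log P)^{O(1)}$ possible values. By Lagrange interpolation, a fixed polynomial curve of that degree passes through all of them. Use one parameter per block, one per entry in the support of $Z$, and one for the overall scale. This scheme is independent of $A$ and has at most $(2+\varepsilon)P$ parameters. ∎

## APPENDIX E: PROOF OF THEOREM 3

Take $D=\lfloor(k+1-\varepsilon)P\rfloor$ and normalize $\|W\|_F=1$. Let $\Delta_j(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $j$. By Lemma 1(a), the normalized matrices of the scheme have $\delta$-nets of size at most $(\ell^3/\delta)^D$. We write $X_\delta$ for a point of such a net nearest to $X$.

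### 1. Three estimates

First, let $X$ have singular values $\sigma_i$ and let $\xi$ be standard Gaussian. The Gaussian Laplace transform gives, for every $x$ and $r>0$,

$$\Pr(|X\xi-x|\le r)\le\sqrt e\prod_i(1+\sigma_i^2/r^2)^{-1/2}\le\sqrt{e\,j!}\,\Big(\frac r{\Delta_{j-1}(X)}\Big)^j.\tag{E1}$$

The second inequality holds because the $j$th elementary symmetric function of the $\sigma_i^2$ is at least $\Delta_{j-1}^{2j}/j!$.

Second, consider $P$ i.i.d. vectors whose law gives mass at most $p$ to every ball of radius $r$. If $Qp\le1$, the probability that at least $s$ of them fall into $Q$ clusters of diameter at most $r$ is at most

$$4^P(Qp)^{s-Q}.\tag{E2}$$

To see this, choose the covered indices and the cluster representatives, and condition on the representatives.

Third, replace a storing $W$ by its neighbor $X$ in a net of accuracy $P^{-B-4}$. Since all $|a_\mu|,|\xi_\mu|\le P^{B/2+1}$ with probability tending to one, Eq. (3) gives

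$$(a_\mu-a_\nu)^\top X(\xi_\mu-\xi_\nu)\ge-1/P,\qquad|(X-W)\xi_\mu|\le1/P.\tag{E3}$$

Attach to each net point $X$ a bounded number of deterministic matrices $Y$. With probability tending to one, for every $X$ we can delete $o(P)$ positions so that all remaining $\mu,\nu$ satisfy

$$|Y\xi_\mu|,\ |Y^\top a_\mu|,\ |a_\mu^\top Y\xi_\nu|\le\ell^4\|Y\|_F.\tag{E4}$$

Indeed, each bound fails with probability at most $2e^{-c\ell^4}$. The probability of at least $P/\ell$ disjoint violating sets $\{\mu,\nu\}$ is at most $(CP^2e^{-c\ell^4})^{P/\ell}$, which permits a union bound over the $e^{O(P\ell)}$ net points. Delete the positions in a maximal disjoint family of violating sets. We use Eq. (E4) for each of the matrices specified below.

### 2. The effective rank is bounded

Condition on the contexts and apply Lemma 2 with $\eta=1/4$ and $\rho=P^{-c_1}$. Choose $c_1>0$ so that $Q=\rho^{-C_1-2}\le P^{3/4}$. Use Eq. (E4) for $X$ and $X-X_\rho$, and divide the values of $|W\xi_\mu|$ into intervals of length $\rho$. At least $2P/3$ of the vectors $X_\rho\xi_\mu$ then lie in at most $Q$ clusters of diameter $\ell^5\rho$.

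If $\Delta_{j_*}(X_\rho)\ge\sqrt\rho$, Eq. (E1) gives $p\le\rho^{j_*/3}$. For a sufficiently large constant $j_*>k$, the bound (E2), summed over the $\rho$-net, tends to zero. Hence, with probability tending to one, every $X$ arising from a storing matrix satisfies

$$\Delta_{j_*}(X)\le2\sqrt\rho.$$

### 3. Each singular direction costs one parameter

Fix $\alpha>0$ with $2\sqrt\rho\le P^{-2\alpha}$ and $\alpha j_*\le1/2$. Put

$$\omega=\frac\varepsilon{4j_*},\qquad\delta_j=P^{-\alpha(\omega/2)^{j_*-j}}\quad(0\le j\le j_*).$$

Suppose $\Delta_k(X)>\delta_k^2$. Let $j>k$ be the first index with $\Delta_j(X)\le\delta_j^2$, and write $\delta=\delta_j$. Then

$$\Delta_j(X)\le\delta^2,\qquad\Delta_{j-1}(X)>\delta^\omega.$$

Let $\tilde X=U\Sigma V^\top$ be the rank-$j$ truncation of the singular value decomposition of $X$. Define the $j$-dimensional vectors

$$h_\mu=\Sigma^{1/2}U^\top a_\mu,\qquad x_\mu=\Sigma^{1/2}V^\top\xi_\mu.$$

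Apply Eq. (E4) to $U\Sigma^{1/2}V^\top$, $X-\tilde X$, and $X_\delta-\tilde X$. On the remaining positions, $|h_\mu|,|x_\mu|\le C\ell^4$, and Eq. (E3) gives

$$(h_\mu-h_\nu)\cdot(x_\mu-x_\nu)\ge-5\ell^4\delta^2.$$

We now use Minty's parametrization of a monotone relation by $h+x$ [21]. Cover the range of $h+x$ by $Q\le(\ell^5/\delta)^j\le P^{3/4}$ sets of diameter $\delta$. Within each set,

$$|h_\mu-h_\nu|^2+|x_\mu-x_\nu|^2\le11\ell^4\delta^2.$$

Since $\|\Sigma\|\le1$ and $\|X_\delta-\tilde X\|_F\le2\delta$, all but $o(P)$ of the pairs $(X_\delta^\top a_\mu,X_\delta\xi_\mu)$ lie in $Q$ clusters of diameter $\ell^5\delta$.

Moreover, $\Delta_{j-1}(X_\delta)\ge\delta^\omega/2$. For a fixed net point, the two components of each pair are independent. Equation (E1) therefore gives

$$p\le\ell^C\delta^{2j(1-\omega)},\qquad Qp\le\ell^C\delta^{j-\varepsilon/2}.$$

The $\delta$-net has at most $\delta^{-(j-\varepsilon+o(1))P}$ points, because $j\ge k+1$. By Eq. (E2), the probability of this configuration is at most $\delta^{(\varepsilon/2-o(1))P}$. Summing over the boundedly many values of $j$, we obtain $\Delta_k(X)\le\delta_k^2$ with probability tending to one. This proves (a).

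For (b), start the search for $j$ at $j=1$, which is possible because $\Delta_0(X)=1>\delta_0^2$. Choose $X_\delta$ near $\tilde X$ from a $\delta$-net of all matrices of rank at most $j$ and Frobenius norm at most one. Covering the two factors separately gives such a net of size

$$(C/\delta)^{j(N+N_0)}\le(C/\delta)^{(j-\varepsilon)P}.$$

The same estimate now excludes every $j\ge1$, and hence every storing matrix. ∎
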